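\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}

\title{Why Can Predictive Power Be Estimated\\ at a Polynomial Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive power is the chance that a published finding with a given $p$-value will replicate. Vu and Faridani (2026) show that it can be estimated nonparametrically at a polynomial rate, even under publication bias. Their proof bounds the weights of a Hermite series by complex analysis. This paper gives a short real-variable proof. Rotating the sampling errors of the original study and its replication bounds all the weights in a few lines, and what remains is the mean and variance of a bounded sample average. The proof covers the same estimator, with the same tuning, for every replication sample size. It also removes a logarithmic factor from the rate and needs no assumption on the distribution of true effects.
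\end{abstract}

\section{Introduction}

Most published findings are never replicated, so their chances of replicating must be inferred from the published record. These chances depend on the distribution of true effects, which is observed only through normal noise and selective publication. Even without selection, a density with finitely many derivatives can be recovered from normal noise only at a logarithmic rate \citep{CH}. Yet \citet{VF}, henceforth VF, estimate the replication probability conditional on a $p$-value at a polynomial rate.

This paper asks for the simplest explanation of that rate. The result in question is VF's Theorem B.2, which contains their consistency result, Theorem 2, as a special case. Their estimator is built from two weighted sums of empirical Hermite coefficients, and the main difficulty is to show that the weights decay geometrically. VF compute a generating function for the weights, continue it to the complex plane, bound its growth there, and combine Cauchy's estimate with Stirling's formula.

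We obtain the decay from a statistical observation. An original study and its replication can be summarized by their pooled estimate and by the discrepancy between them. The errors in these two summaries are independent. At a fixed value of the original estimate, replication success is determined by the discrepancy. The pooled error can therefore be averaged out of each weight, and averaging a Hermite polynomial over normal noise produces a geometric factor. This factor is the one that governs VF's rate.

The rest of the proof also shortens. The denominator of the estimator is its numerator with an infinite critical value, so one argument handles both. Moreover, we expand only a known function and never the unknown distribution. As by-products, the factor $(\log n)^{3/4}$ disappears from the rate, and true effects need not have a density. In particular, a positive share of them may be exactly zero.\footnote{VF remark in their footnote 6 that an extension to discrete and mixed distributions is possible. Their theorems assume a bounded density.}

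\bigskip
\noindent\textbf{Related Literature.} Two bodies of work are relevant. The first concerns replication probabilities. The selection model is that of \citet{AK}. \citet{ZG} estimate predictive power parametrically, and \citet{CGZI} construct confidence intervals for it from selectively reported absolute $z$-scores. The estimator studied here, its cutoff, and its rate exponent are all due to VF, and theirs is the only earlier proof of the rate that we know.

The second concerns deconvolution. The Hermite averaging identity we use is a form of Mehler's classical formula and underlies the singular value decomposition in \citet{CF}. The closest precedent for our argument is \citet{Far}, who splits a normal convolution into two stages to estimate unconditional power at larger sample sizes, for arbitrary distributions of true effects. Our geometric factor equals his singular value $\eta_j$ at the combined sample size of the two studies. The rotation is also classical: it gives the representation of the skew-normal distribution in \citet{Hen}. For linear functionals in deconvolution generally, see \citet{Pen}. Our contribution is to apply the rotation to VF's weights and to derive their theorem from it.

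Section~\ref{sec:theory} sets out the model. Section~\ref{sec:np} states the convergence theorem and compares the two proofs, and Section~\ref{sec:conclusion} closes. The appendices contain complete proofs.

\section{Theory}\label{sec:theory}

We first recall the model and write predictive power in terms of a single function.

\subsection{Setup}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Fix $\gamma>0$, where $\gamma^2$ is the ratio of the replication sample size to the original one. A finding arises in three steps.
\begin{enumerate}
\item \textbf{True effect.} The normalized effect $z$ has distribution $\pi$, which may be any probability measure on $\mathbb R$.
\item \textbf{Estimates.} The original and replication statistics are $\hat z=z+V$ and $\hat z_r=\gamma z+V_r$, where $V,V_r\sim N(0,1)$ and $z,V,V_r$ are independent.
\item \textbf{Publication.} The publication indicator $D$ satisfies $\Pr(D=1\mid z,V,V_r)=s(\hat z)$.
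\end{enumerate}
Given a critical value $c>0$, the replication succeeds, written $R=1$, if $|\hat z_r|\ge c$ and $\hat z_r$ has the sign of $\hat z$.

\subsection{Predictive Power Curve}

Fix a two-sided $p$-value $p\in(0,1)$ and put $x\equiv\Phi^{-1}(1-p/2)$. Predictive power is
\[
r(p,\gamma)\equiv\Pr(R=1\mid |\hat z|=x,\ D=1),
\]
where conditioning on $|\hat z|=x$ is understood as a ratio of densities. Let $\tilde\pi$ be the average of the distributions of $z$ and $-z$. For $y\in\{c,\infty\}$, with $\Phi(\infty)=1$, define
\begin{equation}\label{eq:g}
g_y(v)\equiv\varphi(v)\,\Phi(y-\gamma x+\gamma v),
\qquad
F(y)\equiv\int g_y(x-z)\,\tilde\pi(dz).
\end{equation}
Note that $F(\infty)>0$.

\begin{theorem}[Predictive Power; VF]\label{thm:power}
If $s$ is even and strictly positive, then
\[
r(p,\gamma)
=\frac{\int[1-\Phi(c-\gamma z)]\,\varphi(x-z)\,\tilde\pi(dz)}{\int\varphi(x-z)\,\tilde\pi(dz)}
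=1-\frac{F(c)}{F(\infty)}.
\]
\end{theorem}

The case $\gamma=1$, $c=1.96$ is VF's Theorem 1. The absence of $s$ reflects the familiar fact that selection on the data leaves posterior probabilities unchanged \citep{Daw}. Appendix~\ref{app:proofs} gives a direct derivation.

\section{Nonparametric Predictive Power Curve}\label{sec:np}

We now describe VF's estimator and state its rate of convergence, which is proved in Appendix~\ref{app:np}.

\subsection{Nonparametric Estimation}

Suppose that $s=s_{\theta_0}$ belongs to a known family of even, strictly positive functions $s_\theta$, and let $\hat\theta_n$ estimate $\theta_0$. Define the normalized Hermite polynomials $\psi_j$ and the functions $h_j$ by
\begin{equation}\label{eq:hermite}
\psi_j(u)\equiv\frac{1}{\sqrt{j!}}\,\frac{\partial^j}{\partial t^j}e^{ut-t^2/2}\Big|_{t=0},
\qquad
h_j\equiv\psi_j\varphi=\frac{(-1)^j\varphi^{(j)}}{\sqrt{j!}}.
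\end{equation}
Given published statistics $|\hat z_1|,\dots,|\hat z_n|$ and a cutoff $J_n$, VF's estimator is
\begin{equation}\label{eq:estimator}
\hat r^{np}(p,\gamma)\equiv1-\frac{\sum_{j=0}^{J_n}a_j(c)\,\hat b_j}{\sum_{j=0}^{J_n}a_j(\infty)\,\hat b_j},
\end{equation}
where
\[
a_j(y)\equiv\int g_y(\sqrt2u)\,\psi_j(u)\,du,
\qquad
\hat b_j\equiv\frac{2^{j/2}}{n}\sum_{i=1}^n\frac{h_j(x-|\hat z_i|)+h_j(x+|\hat z_i|)}{s_{\hat\theta_n}(\hat z_i)}.
\]
Because $\varphi(\sqrt2u)=\varphi(u)e^{-u^2/2}$, the weights $a_j(c)$ and $a_j(\infty)$ are exactly VF's $a_j$ and $d_j$. If the denominator in \eqref{eq:estimator} is zero, the estimator may be given any value.

\begin{assumption}\label{ass:sample}
The sample and the selection function satisfy three conditions.
\begin{enumerate}
\item Each $|\hat z_i|$ has the distribution of $|\hat z|$ given $D=1$.
\item The observations are grouped into independent articles of at most $L$ observations each, where $L$ does not depend on $n$.
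\item $\underline s\equiv\inf_t s_{\theta_0}(t)>0$.
\end{enumerate}
\end{assumption}

The first two conditions are VF's Assumption 1. They impose the third, uniformly in $\theta$, in their Theorem 2, and it enters their Theorem B.2 through their Lemma B.1.

\begin{theorem}[Rate of Convergence]\label{thm:rate}
Let $\pi$ be any probability measure and let Assumption~\ref{ass:sample} hold. Suppose that, for some $q\in(0,\frac12]$,
\[
\Delta_n\equiv\sup_{t\in\mathbb R}\left|\frac1{s_{\hat\theta_n}(t)}-\frac1{s_{\theta_0}(t)}\right|=O_p(n^{-q}).
\]
Take $J_n=\lceil 2q\log_2(An)\rceil$ with any $A>0$. Then, for fixed $p$, $c$ and $\gamma$,
\[
\hat r^{np}(p,\gamma)-r(p,\gamma)
=O_p\!\left(n^{\,q\log_2\left(\frac{1+2\gamma^2}{2+2\gamma^2}\right)}\right).
\]
If $\theta_0$ is known, then $\Delta_n=0$ and one may take $q=\frac12$.
\end{theorem}

VF's Theorem B.2 is this statement for $\pi$ with a bounded density and with an extra factor $(\log n)^{3/4}$. The exponent is negative, so their Theorem 2 follows on setting $\gamma=1$, $c=1.96$ and $q=\frac13$.

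\subsection{Comparison with the Original Proof}

Both proofs balance truncation bias against sampling error, and both turn on the number
\[
\rho\equiv\sqrt{\frac{1+2\gamma^2}{2+2\gamma^2}}\in\left(\frac1{\sqrt2},\,1\right).
\]
They differ in three places.

First, VF's Lemma B.2 obtains $|a_j(c)|=O(j^{3/4}\rho^j)$ by the complex-analytic argument described in the introduction, and their Lemma B.3 treats $a_j(\infty)$ by a separate power series calculation. Here one rotation gives $|a_j(y)|=O(\rho^j)$ for both values of $y$. It also explains the constant: $2(1-\rho^2)=1/(1+\gamma^2)$ is the error variance of the pooled estimate $(\hat z+\gamma\hat z_r)/(1+\gamma^2)$.

Second, VF expand the density of $\tilde\pi$ and link its coefficients to the data through a cited singular value decomposition. We expand the known function $g_y$ and link it to the data with the same averaging identity that bounds the weights. The resulting bias bound is uniform in the true effect, so it can be integrated against any $\pi$.

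Third, VF's Lemma B.1 controls a growing collection of estimated coefficients. We sum the series first, which leaves a single bounded sample average for each $y$.

\section{Conclusion}\label{sec:conclusion}

Even a study and its replication together measure the true effect with normal error. That error damps the $j$th Hermite weight by $\rho^j$, while deconvolution inflates the sampling noise in the $j$th coefficient by $2^{j/2}$. Stopping at $J$ therefore gives a bias of order at most $\rho^J$ and a sampling error of order at most $n^{-q}2^{J/2}\rho^J$. VF's cutoff equates these two bounds, and the polynomial rate follows. We make no claim that the rate is optimal among all estimators.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Add the contributions of $\hat z=x$ and $\hat z=-x$. On the event $\{D=1,R=1\}$, the statistic $|\hat z|$ has at $x$ the unnormalized density
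\[
s(x)\int\bigl[\varphi(x-z)\Phi(\gamma z-c)+\varphi(x+z)\Phi(-\gamma z-c)\bigr]\pi(dz)
=2s(x)\,[F(\infty)-F(c)].
\]
On the event $\{D=1\}$ the two factors $\Phi$ are absent, which gives $2s(x)F(\infty)$. Dividing proves the claim.
\end{proof}

\section{Nonparametric Results and Proofs}\label{app:np}

We take one textbook fact about Hermite polynomials as given: $(\psi_j)_{j\ge0}$ is an orthonormal basis of $L^2(\varphi(u)\,du)$ \citep[Sections 5.5 and 5.7]{Sze}. Everything else is proved below, including the two short lemmas that follow the main argument. Throughout, $y\in\{c,\infty\}$, $J=J_n$, $n$ is large enough that $J\ge0$, and $\lesssim$ hides a constant that depends only on $\gamma$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Define
\[
K_y\equiv\sum_{j=0}^J2^{(j+1)/2}a_j(y)\,h_j,
\qquad
\hat F(y)\equiv\frac1n\sum_{i=1}^n\frac{K_y(x-|\hat z_i|)+K_y(x+|\hat z_i|)}{2\,s_{\hat\theta_n}(\hat z_i)}.
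\]
Then $\hat F(y)=2^{-1/2}\sum_{j\le J}a_j(y)\hat b_j$, so $\hat r^{np}(p,\gamma)=1-\hat F(c)/\hat F(\infty)$. Let $\bar F(y)$ be the same average with $\theta_0$ in place of $\hat\theta_n$, and let $P\equiv\Pr(D=1)>0$. We use the bounds $|h_j|\le1$ from Lemma~\ref{lem:hermite}(ii) and $|a_j(y)|\lesssim\rho^j$ from Lemma~\ref{lem:weights}.

\medskip
\noindent\textbf{Bias.} The function $g_y(\sqrt2u)/\varphi(u)$ takes values in $[0,1]$, and its Hermite coefficients are the $a_j(y)$. Multiplying its expansion by $\varphi$ gives
\begin{equation}\label{eq:expansion}
g_y(\sqrt2u)=\sum_{j=0}^\infty a_j(y)\,h_j(u).
\end{equation}
By the two bounds the series converges uniformly. Both sides are therefore continuous, and this $L^2$ identity holds at every $u$.

The substitution $t=(u+w)/\sqrt2$ turns $\varphi(t)\varphi(\sqrt2u-t)$ into $\varphi(u)\varphi(w)$. Hence, by Lemma~\ref{lem:hermite}(i) with $\tau=1/\sqrt2$,
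\begin{align*}
\E\,h_j(\sqrt2u-V)
&=\int\psi_j(t)\,\varphi(t)\,\varphi(\sqrt2u-t)\,dt\\
&=\frac{\varphi(u)}{\sqrt2}\,\E\,\psi_j\!\left(\frac{u+V}{\sqrt2}\right)
=2^{-(j+1)/2}h_j(u).
\end{align*}
Thus $\E K_y(\sqrt2u-V)$ is the sum of the terms $j\le J$ in \eqref{eq:expansion}, and
\begin{equation}\label{eq:bias}
\sup_{v\in\mathbb R}\bigl|\E K_y(v-V)-g_y(v)\bigr|\le\sum_{j>J}|a_j(y)|\lesssim\rho^J.
\end{equation}
The distribution of a published statistic has density $s_{\theta_0}/P$ relative to that of an unselected one. Using this, and then the symmetry of $V$,
\[
P\,\E\bar F(y)=\tfrac12\,\E\bigl[K_y(x-\hat z)+K_y(x+\hat z)\bigr]=\int\E K_y(x-z-V)\,\tilde\pi(dz).
\]
By \eqref{eq:g} and \eqref{eq:bias}, $\E\bar F(y)=F(y)/P+O(\rho^J)$.

\medskip
\noindent\textbf{Sampling error.} Since $\sqrt2\rho>1$ and $2^{J/2}\le\sqrt2\,(An)^q$,
\[
\|K_y\|_\infty\lesssim\sum_{j=0}^J(\sqrt2\rho)^j\lesssim2^{J/2}\rho^J=O(n^q\rho^J).
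\]
Each summand of $\bar F(y)$ is at most $\|K_y\|_\infty/\underline s$ in absolute value and is correlated with at most $L$ summands, itself included. Replacing $\theta_0$ by $\hat\theta_n$ changes each summand by at most $\Delta_n\|K_y\|_\infty$. Therefore
\[
\operatorname{Var}\bar F(y)\le\frac{L\,\|K_y\|_\infty^2}{n\,\underline s^2},
\qquad
|\hat F(y)-\bar F(y)|\le\Delta_n\|K_y\|_\infty.
\]
As $q\le\frac12$, Chebyshev's inequality gives $\hat F(y)-\E\bar F(y)=O_p(n^{-q}\|K_y\|_\infty)=O_p(\rho^J)$.

\medskip
\noindent\textbf{The ratio.} We have shown that $\hat F(y)=F(y)/P+O_p(\rho^J)$ for both values of $y$. Since $F(\infty)>0$ and $\rho^J\to0$,
\[
\frac{\hat F(c)}{\hat F(\infty)}=\frac{F(c)}{F(\infty)}+O_p(\rho^J).
\]
Theorem~\ref{thm:power} and the inequality $\rho^J\le(An)^{q\log_2(\rho^2)}$ finish the proof.
\end{proof}

The first lemma is classical. Part (i) is the Mehler identity, and part (ii) is a weak form of Cram\'er's inequality \citep[see][]{Ind}.

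\begin{lemma}\label{lem:hermite}
For all $j\ge0$, $u\in\mathbb R$ and $\tau\in[0,1]$:
\[
\text{\emph{(i)}}\ \ \E\,\psi_j\bigl(\tau u+\sqrt{1-\tau^2}\,V\bigr)=\tau^j\psi_j(u);
\qquad
\text{\emph{(ii)}}\ \ |h_j(u)|\le1.
\]
\end{lemma}

\begin{proof}
For (i), differentiate the identity
\[
\E\exp\bigl\{(\tau u+\sqrt{1-\tau^2}\,V)t-t^2/2\bigr\}=\exp\bigl\{u\tau t-(\tau t)^2/2\bigr\}
\]
$j$ times at $t=0$ and use \eqref{eq:hermite}. For (ii), differentiating $\varphi(u)=\varphi(0)\,\E\cos(uV)$ gives $|\varphi^{(j)}(u)|\le\E|V|^j$. The bound $\E|V|^j\le\sqrt{j!}$ holds for $j=0,1$, and it extends to all $j$ because $\E|V|^{j+2}=(j+1)\,\E|V|^j$.
\end{proof}

The second lemma is the step that replaces the complex analysis.

\begin{lemma}\label{lem:weights}
Let $\lambda\equiv\gamma/\sqrt{1+2\gamma^2}\in(0,1)$. Then $|a_j(y)|\le\rho^j/(\sqrt2\lambda)$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Let $B$ be the event $\{V_r-\gamma V\le y-\gamma x\}$, so that $g_y(v)=\varphi(v)\Pr(B\mid V=v)$. Substituting $v=\sqrt2u$ in the definition of $a_j(y)$ gives
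\[
\sqrt2\,a_j(y)=\E\bigl[\mathbf 1_B\,\psi_j(V/\sqrt2)\bigr].
\]
Rotate $(V,V_r)$ into the standardized discrepancy and the standardized pooled error,
\[
W\equiv\frac{\gamma V-V_r}{\sqrt{1+\gamma^2}},
\qquad
W'\equiv\frac{V+\gamma V_r}{\sqrt{1+\gamma^2}}.
\]
These are independent standard normal variables, $B$ depends only on $W$, and
\[
\frac V{\sqrt2}=\frac{\gamma W+W'}{\sqrt{2+2\gamma^2}}=\rho\,(\lambda W)+\sqrt{1-\rho^2}\,W'.
\]
Averaging over $W'$ with Lemma~\ref{lem:hermite}(i) yields $\sqrt2\,a_j(y)=\rho^j\,\E[\mathbf 1_B\,\psi_j(\lambda W)]$. Finally, the density of $\lambda W$ is $\varphi(u/\lambda)/\lambda\le\varphi(u)/\lambda$, so the Cauchy--Schwarz inequality gives
\[
\E|\psi_j(\lambda W)|\le\frac1\lambda\int|\psi_j|\,\varphi\le\frac1\lambda\left(\int\psi_j^2\,\varphi\right)^{1/2}=\frac1\lambda.\qedhere
\]
\end{proof}

\end{document}
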